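# A Short Proof of the Entropy Bound for Laminar Group Testing with Independent Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that items are defective independently, with known probabilities in $(0,1)$. Let $H$ be the entropy of the population and $\mu$ the expected number of defectives. Li, Chan, Huang, Kaced and Jaggi stated that their laminar algorithms use at most $2H+2\mu$ tests on average, and gave an argument for $2H+6\mu$. We prove the smaller bound by telescoping one inequality. The proof covers their maximum entropy algorithm. It also covers their source code algorithm with Fano, Huffman or Shannon trees, whose initial pools are by definition positive with probability between $1/4$ and $1/2$. One test must be added to our bound when the maximum entropy algorithm forms a single pool that is positive with probability outside $[1/4,3/4]$; the original statement can fail in that case. We also give a short proof that a sequential, non-laminar algorithm uses fewer than $H+\mu+1$ tests on average.

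## I. Introduction

In group testing, which goes back to Dorfman [1], a test reveals whether a chosen set of items contains a defective. Li, Chan, Huang, Kaced and Jaggi [2] studied independent items with unequal, known probabilities of being defective. Their adaptive *laminar algorithms* divide the population into pools, and then repeatedly split each positive set and test both parts. The splits come either from a maximum entropy rule or from a source code.

Their main result [2, Theorem 2] bounds the expected number of tests for both constructions. It gives the bound $2H+2\mu$ in words, and $2H+6\mu$ in its displayed formula and its proof. This note concerns that theorem. We do not treat the concentration or non-adaptive results of [2].

### A. Related Work

The argument in [2] bounds the depth of an item of probability $p_i$ by $\lceil\log(1/p_i)\rceil$, charges two tests per level, and counts the pools separately. The depth bound is immediate for Shannon's code. For the maximum entropy rule, Doger and Ulukus [4, Section III-D] point out that it neglects quantization errors, since a set can rarely be halved exactly.

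Later papers keep this method and change the algorithm. Kealy, Johnson and Piechocki [3] discard items of probability at most $\theta$, bin the rest, and obtain $H+3\mu+1+2\sqrt{\mu\log(1/(2\theta))}$. Doger and Ulukus obtain $H+3\mu+1$ when all $p_i<1/2$, and $H+2\mu+1$ when the $p_i$ are also equal. They analyze their maximum entropy variant only with quantization errors neglected.

Our method is borrowed from the study of weight-balanced trees and Fano codes [5]–[7], above all from Horibe [6]. There one sums the redundancy node by node, uses inequality (1) below, and bounds the imbalance of a split by an item next to the cut. These steps are set out in [8, Lemmas 1, 2 and 4]. They are made for additive weights, whereas the probability that a set tests positive is not additive.

### B. Contributions

We adapt that method through the potential
$$h(\text{weight of the set})+(\text{smallest probability in the set}),$$
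where $h$ is the binary entropy function. Summed over single items, it equals $H+\mu$. One lemma shows that it pays for every balanced split, with additive weights or not, and also for the first stage of the maximum entropy algorithm. No depth estimate or count of the pools is needed for these rules, and all quantization errors are included. Huffman's and Shannon's codes each take a few more lines.

For comparison with [3] and [4], we also prove the bound $H+\mu+1$ for a different algorithm, with no bins or pools at all. Its ingredients are classical: searching for one defective at a time [9], run-length coding [10], Shannon's codeword lengths [11], and the correspondence between alphabetic codes and search [12].

## II. Background

### A. Preliminaries

The items form the set $\mathcal N=\{1,\dots,n\}$. Their states $X_1,\dots,X_n\in\{0,1\}$ are independent, and $X_i=1$ means that item $i$ is defective. We assume $0<p_i<1$, where $p_i=\Pr[X_i=1]$, since any other item is known without testing. Tests are noiseless, and $\log$ has base 2.

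**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $T$ | number of tests performed |
| $H=\sum_i h(p_i)$ | entropy of $\mathbf X=(X_1,\dots,X_n)$ |
| $P(S)=1-\prod_{i\in S}(1-p_i)$ | probability that $S$ is positive |
| $\mu(S)=\sum_{i\in S}p_i$ | expected number of defectives in $S$; $\mu=\mu(\mathcal N)$ |
| $m(S)=\min_{i\in S}p_i$ | smallest probability in $S$ |

We use subadditivity of entropy and the chain rule [13]. Since $h$ is concave, with $h(0)=h(1)=0$ and $h(1/2)=1$,
$$h(x)\ge 1-|1-2x|\qquad(0\le x\le1).\tag{1}$$

### B. Fundamental Limits

The outcome sequences of an algorithm that always recovers $\mathbf X$ form a prefix code for $\mathbf X$. Hence $\mathbb E[T]\ge H$ [13]. This is the benchmark for the upper bounds below.

## III. Main Results

### A. Laminar Algorithms

A laminar algorithm partitions $\mathcal N$ into pools $R_1,\dots,R_r$. Each pool is the root of a binary tree of sets, in which the two children of a node partition it and the leaves are singletons. The algorithm tests every pool, and then both children of every positive internal node. This always recovers $\mathbf X$.

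Every node containing a defective is reached, because its ancestors are positive. Therefore
$$\mathbb E[T]=r+2\sum_{S\text{ internal}}P(S).\tag{2}$$

We recall the two constructions of [2]. We omit a preliminary step that makes no tests when $\mu$ is below an error threshold, since it can only lower $T$.

*1) Maximum entropy algorithm.* Each successive pool is a nonempty set $R$ of remaining items that minimizes $|1-2P(R)|$. A node $S$ is split into nonempty sets $L$ and $S\setminus L$ so as to minimize $|P(S)-2P(L)|$.

In [2] these minima are written over all subsets, but are also described as contiguous cuts of the sorted list. We allow either reading: all subsets, or initial segments in increasing or decreasing order of probability. Ties are broken arbitrarily.

*2) Source code algorithm.* Every pool is required to satisfy $1/4\le P(R)\le1/2$. Its tree is a code tree for the distribution $(p_i/\mu(R))_{i\in R}$. Writing $\ell_i$ for the depth of item $i$, we allow Huffman's code and both codes that go by the name Shannon–Fano.

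- Fano's code cuts the sorted list $S$ so as to minimize $|\mu(S)-2\mu(L)|$.
- Huffman's code minimizes $\sum_{i\in R}p_i\ell_i$ over all binary trees [14].
- Shannon's code [11], with one-child nodes contracted, has $\ell_i\le\lceil\log(\mu(R)/p_i)\rceil$.

### B. Upper Bounds on the Number of Tests

**Theorem 1.** *For independent items with $0<p_i<1$, both laminar algorithms above satisfy*
$$\mathbb E[T]\le 2H+2\mu,$$
*except possibly when the maximum entropy algorithm forms a single pool and $P(\mathcal N)\notin[1/4,3/4]$. In that case $\mathbb E[T]\le2H+2\mu+1$.*

In particular, $\mathbb E[T]\le2H+6\mu$ whenever $\mu\ge1/4$. The exceptional case lies outside the argument of [2], which takes every pool to have $1/4\le P(R)\le1/2$. Some exception is necessary: a single item with $p_1=0.01$ and an error threshold below $0.01$ takes one test, while $2H+6\mu<0.23$.

A laminar algorithm can run all the tests at one depth in parallel. If tests are made one at a time and need not form a laminar family, the factor 2 can be removed.

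**Theorem 2.** *For independent items with $0<p_i<1$, there is an adaptive algorithm that always recovers $\mathbf X$ and satisfies $\mathbb E[T]<H+\mu+1$.*

The proofs are in Appendices A and B, and neither depends on the other.

## Appendix

### A. Proof of Theorem 1

Let $w(S)=P(S)$ for the maximum entropy algorithm and $w(S)=\mu(S)$ for the source code algorithm. The pools of the latter satisfy
$$\tfrac14\le P(R)\le\mu(R)\le-\ln(1-P(R))\le\ln2<\tfrac34.\tag{3}$$
So in both cases $P(S)\le w(S)\le1$ at every node, and we may define
$$\Phi(S)=h(w(S))+m(S).$$

We first treat the maximum entropy and Fano rules. Each of their choices picks a subset $L$ of a set $S$ to minimize $|c-2w(L)|$. Here $c=w(S)$ for a split, and $c=1$ for a maximum entropy pool.

**Lemma 1.** *For any such choice with $L'=S\setminus L$ nonempty,*
$$c\le c\,h\big(w(L)/c\big)+\max\{m(L),m(L')\}.$$

*Proof.* Call the maximum $M$. The excluded choices ($\emptyset$, and $S$ in a split) have the worst possible value $c$, so $L$ remains a minimizer if we admit them.

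Each of $L$ and $L'$ has an item of probability at most $M$ that may be moved to the other side: its least likely item or, for initial segments, its item next to the cut. So we can shift $w(L)$ in either direction by a nonzero amount at most $M$. If $|c-2w(L)|$ exceeded $M$, one of these moves would reduce it. Hence $|c-2w(L)|\le M$, and (1) with $x=w(L)/c$ gives the claim. ∎

*Splits.* Let $S$ have children $L$ and $L'$. Take events of probabilities $w(L)$ and $w(L')$ whose union has probability $w(S)$: independent events if $w=P$, and disjoint events otherwise. Their indicators $B$ and $B'$ satisfy
$$h(w(L))+h(w(L'))\ge H(B,B')\ge H(B\vee B',B)=h(w(S))+w(S)\,h\!\left(\frac{w(L)}{w(S)}\right).$$
Add the identity $m(L)+m(L')=m(S)+\max\{m(L),m(L')\}$ and apply Lemma 1. The result is
$$\Phi(L)+\Phi(L')\ge\Phi(S)+w(S).$$

Summed over the internal nodes, this telescopes. The leaves contribute $\sum_i(h(p_i)+p_i)=H+\mu$, so
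$$\sum_{S\text{ internal}}w(S)\le H+\mu-\sum_{t=1}^r\Phi(R_t).\tag{4}$$
Since $P(S)\le w(S)$, equation (2) gives
$$\mathbb E[T]\le2H+2\mu+\sum_{t=1}^r\big(1-2\Phi(R_t)\big).\tag{5}$$

*Pools.* By (1), a pool with $w(R_t)\in[1/4,3/4]$ has $h(w(R_t))\ge1/2$, so its term in (5) is at most zero. By (3), this covers every source code pool. It also settles a single maximum entropy pool, whose term is at most 1 in the exceptional case.

For the maximum entropy algorithm with $r\ge2$, take any $t<u$. Apply Lemma 1 to the choice of $R_t$, with $c=1$ and $L'\supseteq R_u$:
$$1\le h(P(R_t))+m(R_t)+m(R_u)\le\Phi(R_t)+\Phi(R_u).$$
Averaging over all pairs shows that the mean of the $\Phi(R_t)$ is at least $1/2$. The sum in (5) is therefore at most zero.

*The other two codes.* For any code trees, the left side of (4) equals $\sum_ip_i\ell_i$. Huffman's trees minimize this sum, so they inherit (4) and (5) from Fano's.

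For Shannon's code, apply subadditivity to the indicators of disjoint events of probabilities $p_i$, $i\in R$:
$$\sum_{i\in R}h(p_i)\ge h(\mu(R))+\sum_{i\in R}p_i\log\frac{\mu(R)}{p_i}\ge\frac12+\sum_{i\in R}p_i(\ell_i-1).$$
Summing over the pools gives $\sum_ip_i\ell_i\le H+\mu-r/2$, and (2) finishes the proof. The same computation applies to any code whose mean length is within one bit of the entropy. ∎

### B. Proof of Theorem 2

Sort the items so that $p_1\ge\dots\ge p_n$, and start with $a=1$. Each round finds the first defective $J$ among $a,\dots,n$, with $J=\infty$ if there is none. If $J<n$, the next round starts at $a=J+1$.

For one round, put
$$q_j=p_j\prod_{a\le i<j}(1-p_i)\quad(a\le j\le n),\qquad q_\infty=\prod_{a\le i\le n}(1-p_i).$$
These numbers sum to 1, and $q_a\ge\dots\ge q_n$. Round each down to a power of two. Place half-open intervals $I_a,\dots,I_n$ of the rounded lengths end to end starting at 0, and place $I_\infty$ so that it ends at 1. The intervals are disjoint, since their total length is at most 1. They are dyadic, since each left endpoint is a multiple of the corresponding length.

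Locate $I_J$ by bisecting $[0,1)$ until the current interval is one of the $I_j$. Until then no $I_j$ straddles the current midpoint, because it would contain the current interval and hence strictly contain $I_J$. So the intervals left of the midpoint are $I_a,\dots,I_k$ for some $k\le n$, and testing $\{a,\dots,k\}$ tells us which half contains $I_J$. The round takes $\lceil\log(1/q_J)\rceil$ tests.

If $\mathbf X=\mathbf x$ has $d$ defectives, there are at most $d+1$ rounds, and their values $q_J$ multiply to $\Pr[\mathbf X=\mathbf x]$. Hence
$$T<\log\frac1{\Pr[\mathbf X=\mathbf x]}+d+1.$$
Taking expectations gives $\mathbb E[T]<H+\mu+1$. ∎
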